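# Three Locations Suffice for Unbounded Commuting Instructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ellen, Gelashvili, Shavit, and Zhu rank a set of synchronization instructions by how many memory locations $n$ processes need to solve obstruction-free $n$-valued consensus with it. Many of their examples consist of *read* together with updates that commute. We ask how many locations such a set can require.

If some sequence of the updates takes a location through infinitely many values, the answer is at most three. This is tight: for $n\ge3$, *read* and *increment* need exactly three locations, although two suffice for binary consensus. If there is no such sequence and updates can never be undone, no finite number of locations suffices for $n\ge 3$. "Infinitely many" cannot be weakened to "arbitrarily many", because counters that wrap around need at least $n-2$ locations, whatever their modulus.

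Our techniques also refute two conjectures of those authors. With *read*, *write*, and either *increment* or *fetch-and-increment*, the space complexity is exactly 3 for $n\ge7$, rather than $\Theta(\log n)$. With binary registers it is $\Theta(n)$, rather than $\Theta(n\log n)$.

## 1 Introduction

The space hierarchy of Ellen, Gelashvili, Shavit, and Zhu [EGSZ16] assigns a function $\mathcal{SP}(\mathcal I,n)$ to each instruction set $\mathcal I$. This is the least number of locations supporting $\mathcal I$ with which $n$ processes can solve obstruction-free consensus on $n$ possible values.

The hierarchy separates instructions that consensus numbers [Her91] do not. For example, combine *read* with one of the following:

- *set-bit*$(x)$, which turns on bit $x$ of a location;
- *write-max*$(x)$, which replaces the contents by $x$ if $x$ is larger;
- *write*$(1)$, which stores the constant 1.

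All three sets have consensus number 1, because their updates commute and return nothing. Yet for $n\ge3$ they need 1, 2, and infinitely many locations, respectively [EGSZ16].

What lies in between? One might expect that ever weaker commuting updates would need four locations, or five, or logarithmically many. The obvious candidate is *increment*, which takes no argument and so cannot name a value. The racing counters algorithm of [EGSZ16], which follows Aspnes and Herlihy [AH90], uses one counter per value. If *write* is also available, agreeing on one bit at a time takes $O(\log n)$ locations, and [EGSZ16] conjectures that this is optimal.

We show that these intermediate levels are empty for commuting updates that can produce infinitely many values. Three locations always suffice, and the plain counter needs all three.

The known space lower bounds do not address the question. The tight bound of $n$ registers [EGZ18] and the bounds of Ovens for readable swap objects [Ove23] concern updates that overwrite one another, and they hold already for binary consensus. Our lower bound for counters has to distinguish three input values from two. Dependence on the number of values was known for the complexity of adopt-commit objects [AE14]. On the algorithmic side, Aspnes [Asp93] solved randomized consensus with three counters, but for binary inputs and with decrements available.

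### 1.1 Our Results

Call an instruction set *commuting* if it contains *read* and any two of its instructions leave the same value in a location whichever is applied first. Their responses are unrestricted. Call it *unbounded* if some infinite sequence of instructions takes a location through infinitely many values. Call it *irreversible* if a location can never return to a value it has left.

In Section 3, we solve consensus on any number of values with three counters. We also prove that two counters cannot solve 3-valued consensus for $n\ge3$. The obstruction is planar. An execution on two counters traces a lattice path, and among the paths for three values, one must separate the other two.

In Section 4, we show that a location of any unbounded commuting set can simulate either a counter or a max-register. This gives our main theorem: every such set needs at most three locations. For $n\ge3$, the irreversible commuting sets occupy exactly the levels $1,2,3$, and $\infty$.

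In Section 5, we show that a large finite range is no substitute for an infinite one. Counters modulo $N$ need $n-2$ locations, even if $N$ is chosen after $n$.

Sections 6 and 7 apply our techniques to sets that do not commute, and settle the two asymptotic conjectures of [EGSZ16]. Table 1 summarizes the results.

| Instructions | Earlier bounds | This paper |
|---|---|---|
| commuting and unbounded | individual cases | at most 3 |
| commuting, irreversible, not unbounded | individual cases | $\infty$ for $n\ge3$ |
| read, increment | 2 to $n$ | 3 for $n\ge3$ |
| read, increment modulo any $N$ | | at least $n-2$ |
| read, write, increment or fetch-and-increment | 2 to $O(\log n)$ | at most 3; exactly 3 for $n\ge7$ |
| read, write(0), write(1) | $n$ to $O(n\log n)$ | $\Theta(n)$ |
| read, test-and-set, reset, on bits | $n-2$ to $O(n\log n)$ | $\Theta(n)$ |

*Table 1: Bounds on $\mathcal{SP}(\mathcal I,n)$. The earlier bounds come from [EGSZ16, EGZ18, Ove23].*

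## 2 Model

We use the model of [EGSZ16]. There are $n\ge2$ deterministic asynchronous processes, with identifiers $0,\dots,n-1$, and finitely many locations, all supporting the same deterministic instructions. A step applies one instruction to one location and is followed by arbitrary local computation. An algorithm may depend on $n$. It chooses the initial contents of memory independently of the inputs. The instruction *increment* adds 1 and returns nothing, whereas *fetch-and-increment* also returns the old value.

In *$m$-valued consensus*, inputs come from $\{0,\dots,m-1\}$. No two decisions may differ (*agreement*), and a decision must be some process's input (*validity*). A process that runs alone from any reachable configuration must eventually decide (*obstruction-freedom*). The case $m=n$ is called *$n$-consensus*. Processes remember their inputs and stop once they decide.

We write $C\alpha$ for the configuration reached from $C$ by the execution $\alpha$, and $Cp$ for the one reached by a single step of $p$. The *solo decision* of $p$ from $C$ is the value it decides running alone from $C$, or its existing decision if it has one. Two configurations are *indistinguishable* to a set of processes if they have the same memory contents and those processes have the same states in both. A configuration is *bivalent* if two different values are decided in configurations reachable from it.

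## 3 Read and Increment

### 3.1 An Algorithm

Instead of racing one counter per value, processes share a *dial* that points to a value and a *height* that holds the dial in place. We describe this abstractly, since we use it again in Section 7.

A *latch* has a state $(h,d)$, where the height $h$ is an integer, initially 0, and $d$ is the position of the dial. It supports *scan*, which returns the state, and three updates, *raise*, *lower*, and *turn*. The effect of an update may depend on the caller's input and latest scan. Each position $d$ has a value $\mathit{val}(d)$, and each value $v$ has a set $M_v$ of positions, called its *marks*. We require three properties.

- **(L1)** A *raise* adds 0 or 1 to $h$, a *lower* subtracts 0 or 1 from $h$, and neither changes $d$. A *turn* does not change $h$.
- **(L2)** If $d'$ is obtained from a position in $M_v$ by at most $n-1$ turns, then $\mathit{val}(d')=v$.
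- **(L3)** If the state has not changed since the caller's latest scan, then a *raise* with $h<2n$ increases $h$, and a *lower* with $h>0$ decreases $h$. A process with input $v$ that runs alone, alternating *scan* and *turn*, eventually brings $d$ into $M_v$.

**Algorithm 1.** Code for a process with input $v$.

```
loop
    (h, d) ← scan()
    if h ≥ 2n then decide val(d) and stop
    else if h > n or d ∈ M_v then raise
    else if h > 0 then lower
    else turn
```

As with racing counters, the analysis uses the fact that each process has at most one update based on an old scan.

**Lemma 3.1.** *Algorithm 1 solves obstruction-free $m$-valued consensus using one latch.*

*Proof.* Consider an execution in which some process decides. Let $t$ be the first time at which $h=2n$. Let $s$ be the last time before $t$ at which $h=0$. The step following $s$ is a *raise*.

We claim that $h>n$ from time $t$ on. Otherwise, let $u$ be the first later time with $h=n$. At least $n$ lowers occur between $t$ and $u$. A scan in this interval returns $h>n$, so it is not followed by a *lower*. Hence each of these lowers is the first step of its process after $t$. But the process that raised $h$ to $2n$ scans next, so there are at most $n-1$ of them. This proves the claim.

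Thus $h>0$ at all times after $s$, and no scan after $s$ is followed by a *turn*. Every turn after $s$ is therefore the first step of its process after $s$. One process begins with a *raise*, so at most $n-1$ turns occur after $s$.

Let $t'\le t$ be the first time after $s$ at which $h=n+1$. At least $n+1$ raises occur between $s$ and $t'$, so some process performs two consecutive raises in this interval. Its scan between them returns $h\le n$. Since it then raises, the scan returns $d\in M_v$, where $v$ is its input. By (L2), $\mathit{val}(d)=v$ from then on. Every deciding scan occurs after $t$, so every decision is $v$. This proves agreement and validity.

Finally, let a process with input $v$ run alone, starting from its next scan. If $h>n$ or $d\in M_v$, it raises until $h\ge2n$ and decides. Otherwise it lowers until $h\le0$, turns until $d\in M_v$, and is then in the first case. ∎

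**Theorem 3.2.** *For all $n$ and $m$, three locations supporting read and increment solve obstruction-free $m$-valued consensus among $n$ processes.*

*Proof.* Use counters $X_{\rm up}$, $X_{\rm down}$, and $X_{\rm dial}$, initially 0. The operations *raise*, *lower*, and *turn* increment them, respectively. Put
$$h=X_{\rm up}-X_{\rm down},\qquad d=X_{\rm dial},$$
$$\mathit{val}(d)=\lfloor d/n\rfloor \bmod m,\qquad M_v=\{d : d\equiv vn \pmod{mn}\}.$$
Properties (L1)–(L3) are immediate.

To scan, repeatedly read all three counters until two consecutive passes agree [AAD+93]. Counters never decrease, so the values obtained were all present between those passes. This scan is linearizable and obstruction-free, and Lemma 3.1 applies. ∎

### 3.2 A Lower Bound

We state the planar argument in enough generality to reuse it in Section 6.

Consider a 3-valued consensus algorithm using two integer locations $X$ and $Y$. Each step is a read, a write, or an increment, which may return the old value. Fix a set $A$ of *active* processes.

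A configuration is *write-free* if it is reached from an initial configuration by steps of active processes, none of which is a write. Its *point* is $(x,y)$, where $x$ and $y$ are the numbers of increments applied to $X$ and $Y$. The point determines the memory contents. Its *level* is $x+y$, and its *input set* is the set of inputs of the active processes.

**Lemma 3.3.** *Let $1\le k<|A|$. It is impossible to designate some write-free configurations as* final *so that all of the following hold.*

- **(F1)** *A non-write step by an active process leads from a final configuration to a final configuration.*
- **(F2)** *A final configuration and a write-free configuration with disjoint input sets have different points.*
- **(F3)** *If write-free configurations $C$ and $C'$, possibly equal, are indistinguishable to $k$ active processes, then these processes have an execution $\alpha$ without writes such that $C\alpha$ and $C'\alpha$ are both final.*
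- **(F4)** *If distinct active processes $p$ and $q$ are poised to take non-write steps in a write-free configuration $C$, then $Cpq$ and $Cqp$ are indistinguishable to some $k$ active processes.*

*Proof.* Suppose all four conditions hold. Throughout the proof, only active processes take steps, and no step is a write.

For $v\in\{0,1,2\}$, let $I_v$ be the initial configuration in which every input is $v$. By (F3), some execution $\gamma_v$ from $I_v$ ends in a final configuration. Let $s_v$ be the level of that configuration. For $0\le t\le s_v$, let $x_v(t)$ be the first coordinate of the unique point of level $t$ visited by $\gamma_v$.

Fix a value $c$. We will show that executions without input $c$ all end on the same side of $\gamma_c$.

Call a write-free configuration *relevant* if its level is at most $s_c$ and its input set omits $c$. Call a relevant configuration *terminal* if it is final or has level $s_c$.

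A terminal configuration with point $(x,y)$ and level $t$ has $x\ne x_c(t)$. Otherwise it shares its point with a configuration of $\gamma_c$. This violates (F2), because either it is final or we can take the configuration of $\gamma_c$ to be the last one. Define its *side* to be the sign of $x-x_c(t)$.

The *sides* of a relevant configuration are those of the terminal configurations reachable from it. By (F3), stopping early if level $s_c$ is reached, every relevant configuration has a side. For the same reason:

$(*)$ Relevant configurations that are indistinguishable to $k$ active processes have a side in common.

A terminal configuration has only its own side. Indeed, its relevant successors are terminal by (F1). A step changes $x-x_c(t)$ by at most 1, so this nonzero integer cannot change sign.

Suppose some relevant configuration has both sides. There is no infinite execution through relevant configurations: it would eventually consist only of reads, and a process that reads unchanging memory must decide. So there is a relevant configuration $C$ with both sides whose relevant successors each have only one. It is not terminal. Hence there are processes $p$ and $q$ such that $Cp$ and $Cq$ have opposite sides.

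- If $Cpq$ has level at most $s_c$, then $Cpq$ and $Cqp$ have a common side, by (F4) and $(*)$.
- Otherwise both steps are increments, and $Cp$ and $Cq$ have level $s_c$. Their first coordinates differ by at most 1, and neither equals $x_c(s_c)$. So they have the same side.

Both cases are contradictions. Thus every relevant configuration has exactly one side.

Let $a$ and $b$ be the values other than $c$. Transform $I_a$ into $I_b$ by changing one input at a time. Consecutive configurations are indistinguishable to at least $|A|-1\ge k$ active processes. By $(*)$, $I_a$ and $I_b$ have the same side, which we call $\varepsilon_c$.

Following $\gamma_a$ from $I_a$ leads to a terminal configuration of level $t=\min(s_a,s_c)$. Therefore
$$\varepsilon_c=\operatorname{sign}\bigl(x_a(t)-x_c(t)\bigr).$$
Exchanging the roles of $a$ and $c$ gives $\varepsilon_a=-\varepsilon_c$. This holds for every two distinct values, but three signs cannot be pairwise opposite. ∎

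**Theorem 3.4.** *For $n\ge3$, two locations supporting read and increment cannot solve obstruction-free 3-valued consensus. Hence $\mathcal{SP}(\{\mathit{read},\mathit{increment}\},n)=3$.*

*Proof.* Suppose there is such an algorithm. Apply Lemma 3.3 with two active processes and $k=1$. Call a configuration final if an active process has decided.

Condition (F1) is clear, and (F3) follows from obstruction-freedom. For (F4), the memory is the same in $Cpq$ and $Cqp$. If one of the two processes increments, it gets no response, so its state is the same in both. If both read, the order does not matter.

For (F2), let $C$ be final, with decision $u$ and input set $S$. The inputs of the inactive processes can be changed without affecting the execution, so validity gives $u\in S$. Suppose $C'$ has the same point and an input set $S'$ disjoint from $S$. In both configurations, give every inactive process the same input from $S'$. An inactive process then has the same solo decision from both. This decision is $u$ by agreement and lies in $S'$ by validity, which is impossible.

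All four conditions hold, contradicting Lemma 3.3. The upper bound is Theorem 3.2. ∎

The proof is unchanged if a read returns both locations at once. Since two counters solve binary consensus [EGSZ16], the third input value costs one more location, and further values cost nothing.

## 4 Commuting Instructions

We now show that a location of any unbounded commuting set is at least as useful as a counter or a max-register.

We identify an instruction with the function it applies to the contents of a location. Given instructions $g_0,g_1,\dots$ and a finite set $S\subseteq\mathbb N$, let $g_S$ be the composition of the $g_j$ with $j\in S$. Put $\max\emptyset=-1$.

**Lemma 4.1.** *For every unbounded commuting instruction set, at least one of the following holds.*

1. *There are an instruction $f$ and a value $x$ such that $x,f(x),f^2(x),\dots$ are all distinct.*
2. *There are instructions $g_0,g_1,\dots$ and a value $x_0$ such that $g_S(x_0)$ determines $\max S$, for all finite $S\subseteq\mathbb N$.*

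*Proof.* Suppose the first alternative fails. Then a finite set $G$ of instructions can produce only finitely many values from any given value. This follows by induction on $|G|$: by commutativity, all applications of one instruction can be moved to the end, and that instruction produces only finitely many values from each value.

Choose $x_0$ and instructions $f_1,f_2,\dots$ such that the sequence $x_t=f_t(x_{t-1})$ takes infinitely many values. We select indices $t_0<t_1<\cdots$ and set $g_j=f_{t_j}$.

Suppose $g_0,\dots,g_{j-1}$ have been selected. Let $T=t_{j-1}$, or $T=0$ if $j=0$, and let
$$W_j=\{g_S(x_0): S\subseteq\{0,\dots,j-1\}\}.$$
We claim that $f_t(W_j)\cap W_j=\emptyset$ for some $t>T$.

If not, label each $t>T$ by a pair $(y,y')\in W_j\times W_j$ with $f_t(y)=y'$. Suppose $t$ and $t'$ both have the label $(y,y')$, and let $r\ge T$. The value $y$ is obtained from $x_0$ by applying some of $f_1,\dots,f_r$. If $\varphi$ is the composition of the remaining ones, then $x_r=\varphi(y)$. Hence
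$$f_t(x_r)=\varphi(f_t(y))=\varphi(f_{t'}(y))=f_{t'}(x_r).$$
So instructions with the same label act identically on $x_T,x_{T+1},\dots$. One instruction per label therefore suffices to produce all these values from $x_T$. There are finitely many labels, so there are finitely many such values. This contradiction proves the claim.

Let $t_j$ be an index given by the claim. If $\max S=j>\max S'$, then $g_S(x_0)\in g_j(W_j)$ and $g_{S'}(x_0)\in W_j$. These sets are disjoint, so the second alternative holds. ∎

The next lemma extends the impossibility for *test-and-set* in [EGSZ16]. Its last step is the usual valency argument for commuting operations [FLP85, Her91].

**Lemma 4.2.** *If an instruction set is commuting and irreversible, but not unbounded, then finitely many locations cannot solve obstruction-free binary consensus for $n\ge3$.*

*Proof.* Suppose there is such an algorithm. In any execution, each location takes finitely many values and never returns to one it has left. So the memory eventually stops changing. From then on, each process behaves as if it were alone, and decides after finitely many steps. Thus there is no infinite execution.

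An initial configuration with two different inputs is bivalent. Hence some reachable bivalent configuration $C$ has no bivalent successor. There are then processes $p$ and $q$ such that only 0 can be decided from $Cp$ and only 1 from $Cq$. But $Cpq$ and $Cqp$ are indistinguishable to a third process, a contradiction. ∎

**Theorem 4.3.** *Let $\mathcal I$ be a commuting instruction set.*

1. *If $\mathcal I$ is unbounded, then $\mathcal{SP}(\mathcal I,n)\le3$ for all $n$.*
2. *If $\mathcal I$ is irreversible and not unbounded, then $\mathcal{SP}(\mathcal I,n)=\infty$ for all $n\ge3$.*

*For each $n\ge3$, the values of $\mathcal{SP}(\mathcal I,n)$ attained by irreversible commuting sets are exactly $1,2,3$, and $\infty$.*

*Proof.* The second statement is Lemma 4.2. For the first, apply Lemma 4.1.

In its first alternative, a location initialized to $x$ is a counter. Applying $f$ increments it, and a read determines the count. Three locations suffice, by Theorem 3.2.

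In its second alternative, a location initialized to $x_0$ simulates a max-register over $\mathbb N$. To perform *write-max*$(a)$, process $i$ applies $g_{an+i}$, unless it has done so before, in which case it does nothing. No index is used twice, so the location always holds $g_S(x_0)$, where $S$ is the set of indices used so far. A read determines whether $S$ is empty. If it is not, the read determines $\lfloor(\max S)/n\rfloor$, which is the largest value written. Two max-registers solve $n$-consensus [EGSZ16, Theorem 4.2], so two locations suffice.

Finally, *set-bit* and *write-max* attain 1 and 2 [EGSZ16, Theorems 3.3, 4.1, and 4.2], *increment* attains 3, and *write*$(1)$ attains $\infty$. ∎

The proof shows that an unbounded commuting set can need a third location only if repeating a single instruction produces infinitely many values. In particular, two locations suffice if the updates are idempotent.

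## 5 Cyclic Counters

A *cyclic counter* holds a residue modulo some $N$ and supports *read* and *increment*. We let the algorithm choose the modulus of each location. This can be viewed as one commuting instruction set acting on pairs (modulus, residue). A location can then pass through arbitrarily many values, though not infinitely many.

**Theorem 5.1.** *Every obstruction-free binary consensus algorithm for $n$ processes from cyclic counters uses at least $n-2$ locations, whatever their moduli.*

We reproduce a solo execution one step at a time, while two other processes remain able to decide either value. This strategy is due to Ovens [Ove23], who proved a lower bound of $(n-2)/(3b+1)$ for readable swap objects with $b$ values. Here we lose nothing as the domain grows.

Fix a set $Q$ of two processes and an initial configuration in which they have different inputs. Call a configuration reachable from it *open* if, for each $v\in\{0,1\}$, some $Q$-only execution from that configuration ends with a member of $Q$ having decided $v$. The initial configuration is open. Openness depends only on the memory and the states of $Q$. By agreement, no process has decided in an open configuration.

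**Lemma 5.2.** *If $C$ is open and $z\notin Q$ is poised to increment, then $C\xi z$ is open for some $Q$-only execution $\xi$.*

*Proof.* Otherwise, for each $\xi$, the processes in $Q$ can decide only one value $u(\xi)$ from $C\xi z$. For a step by $q\in Q$, the configurations $C\xi qz$ and $C\xi zq$ are indistinguishable to the other member of $Q$. So $u(\xi q)=u(\xi)$, and $u$ is constant. But $u(\xi)=v$ whenever $v$ is decided in $\xi$, and both values can be decided from $C$. ∎

*Proof of Theorem 5.1.* Suppose the algorithm uses $k$ locations. For an open configuration $C$ and a set of processes $P\supseteq Q$, let $L(C,P)$ be the set of locations incremented in some $P$-only execution from $C$ that ends in an open configuration.

Among all such pairs $(C,P)$ with
$$|L(C,P)|+(n-|P|)\le k,$$
choose one with $|P|$ smallest. A pair exists, since we may take $P$ to be all the processes. If $P=Q$, then $k\ge n-2$ and we are done. So suppose $z\in P\setminus Q$, and write $L=L(C,P)$.

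Let $C'$ be any open configuration reachable from $C$ by a $P$-only execution. Then $L(C',P\setminus\{z\})\subseteq L$. A proper inclusion would contradict the minimality of $|P|$. Hence
$$L(C',P\setminus\{z\})=L. \tag{1}$$

Let $\sigma$ be the solo execution from $C$ in which $z$ decides. For each prefix of $\sigma$, we construct a $P$-only execution from $C$ to an open configuration, in which $z$ takes exactly the steps of that prefix and gets the same responses. The empty prefix is trivial. Suppose the execution constructed so far ends in $C'$, and consider the next step of $\sigma$.

- *It is an increment.* Extend the execution using Lemma 5.2.
- *It reads a location outside $L$.* The constructed execution has not incremented this location, and so neither has the prefix of $\sigma$. Let $z$ read it now.
- *It reads a location in $L$, with modulus $N$.* Applying (1) repeatedly gives an execution of $P\setminus\{z\}$ from $C'$ that increments this location at least $N$ times and ends in an open configuration. The location passes through every residue. Insert the read by $z$ at a moment when it holds the required one. The last configuration is still open.

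Applying this to all of $\sigma$ gives an open configuration in which $z$ has decided, a contradiction. ∎

## 6 Increment and Write

Theorem 3.2 already refutes the conjecture that *read*, *write*, and *increment* need $\Theta(\log n)$ locations. We now show that, for $n\ge7$, neither writes nor the response of *fetch-and-increment* can save the third location. Throughout this section, locations hold integers and support *read*, *write*, and *fetch-and-increment*.

The proof removes locations one at a time. This destroys validity, so we work with a weaker problem. A *contest* is an algorithm with a single initial configuration, which is bivalent, that satisfies agreement and obstruction-freedom.

In every contest, two processes have different solo decisions from some reachable configuration (compare [EGSZ16, Lemma 6.6]). Otherwise each configuration would have a common solo decision. No step could change it, because a step preserves the solo decision of the process that takes it. It follows that there is no contest without shared memory.

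**Lemma 6.1.** *Suppose $k\ge3$ processes have a contest using a location $Y$, which is never written, and at most one other location $X$. Suppose there is a function $g$ such that, in every reachable configuration, every decision already made equals $g(Y)$. Then these processes have a contest that uses only $X$, or no memory if there is no $X$.*

*Proof.* We first make $Y$ bounded. Let $y_0$ be the least value of $Y$ in a reachable configuration containing a decision. Let $t$ be the least value of $Y$ in a reachable configuration containing a decision other than $g(y_0)$. Then $g(t)\ne g(y_0)$ and $t>y_0$. If a process has decided while $Y<t$, its decision is $g(y_0)$. In that case $Y$ can never equal $t$ later, and so stays below $t$.

Modify the contest so that a process reads $Y$ before each step and before deciding. If it sees $Y\ge t$, it decides *high*. If it sees $Y<t$ and was about to decide, it decides *low*. Otherwise it takes its step.

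By the first paragraph, the two decisions exclude one another. Both are possible, by the definitions of $y_0$ and $t$. Solo executions still terminate. So this is a contest, and $Y$ never exceeds $t+k$.

We now remove $Y$ from the modified contest. Among its reachable bivalent configurations, choose $C$ with the largest value $y$ of $Y$. Let $D$ be reachable from $C$ without incrementing $Y$, and suppose $q$ is poised to increment $Y$ in $D$. Only one value $u(D,q)$ can be decided from $Dq$, namely the solo decision of $q$. The following facts hold.

1. If $p\ne q$ takes a step that does not increment $Y$, then $u(Dp,q)=u(D,q)$. This is because $Dpq$ and $Dqp$ are indistinguishable to $q$.
2. If $p\ne q$ is also poised to increment $Y$, then $u(D,p)=u(D,q)$. This is because $Dp$ and $Dq$ are indistinguishable to a third process.
3. Every decision already made in $D$ equals $u(D,q)$.

Start a new algorithm from $C$, answering reads of $Y$ locally with $y$. When a process is about to increment $Y$, it instead reads $X$ (if present), computes its solo decision locally, and decides that value.

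An execution of the new algorithm corresponds to an execution from $C$ in which these processes remain poised. So facts 1–3 give agreement. Solo executions terminate. Every value that could be decided from $C$ can still be decided, by following the execution until its first increment of $Y$, if it has one. Thus the new algorithm is a contest. ∎

**Lemma 6.2.** *There is no contest among $k\ge4$ processes that uses one location.*

*Proof.* Suppose there is one, using $X$. Start it from a configuration in which some processes $p$ and $q$ have different solo decisions.

The solo decision of a process poised to write does not depend on the contents of $X$. It equals every decision already made. It also equals the solo decision of any other process poised to write, since the two can run alone one after the other.

So let every process that is about to write decide its solo decision instead. This preserves agreement, obstruction-freedom, and the initial solo decisions. We obtain a contest in which $X$ is never written.

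Choose a process $w\notin\{p,q\}$. Let $g(x)$ be its solo decision from its initial state when $X=x$. The other $k-1\ge3$ processes form a contest in which every decision equals $g(X)$. Lemma 6.1 then gives a contest without memory, which is impossible. ∎

**Theorem 6.3.** *For $n\ge7$, two locations supporting read, write, and fetch-and-increment cannot solve obstruction-free 3-valued consensus. Hence $\mathcal{SP}(\mathcal I,n)=3$ for $n\ge7$ when $\mathcal I$ consists of read, write, and either increment or fetch-and-increment.*

*Proof.* Suppose there is such an algorithm. Apply Lemma 3.3 with five active processes and $k=3$. Call a write-free configuration final if an active process has decided, or if two active processes are poised to write to the same location.

Condition (F1) is clear. For (F3), run the three processes one after another, each until it has decided or is poised to write. If none decides, two are poised to write to the same location. For (F4), use the three active processes other than $p$ and $q$.

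It remains to prove (F2). Suppose a final configuration $C$ and a write-free configuration $C'$ have the same point and disjoint input sets $S$ and $S'$. If an active process has decided in $C$, argue as in Theorem 3.4.

Otherwise, without loss of generality, $r_1$ and $r_2$ are poised to write to $X$ in $C$. The solo decision of $r_i$ from this state depends only on the value $y$ of $Y$. Call it $g_i(y)$.

Let $w$ and $w'$ be two inactive processes. Their inputs can be chosen freely, so assume that in $C$ they are $a\in S$ and $a'\in S'$, respectively.

Define an algorithm for the $n-2$ processes other than $r_1$ and $r_2$. It starts from $C$ and follows the original algorithm, except that a process about to write $y'$ to $Y$ decides $g_2(y')$ instead. It is obstruction-free. We show that it is a contest satisfying the hypothesis of Lemma 6.1.

*Every decision equals $g_1(Y)$.* Consider a configuration of the original algorithm that these processes reach from $C$ without writing to $Y$. Suppose $Y=y$ there. Any decision already made equals $g_1(y)$, by agreement. If a process $s$ is poised to write $y'$ to $Y$, run $r_1$ alone until it decides, let $s$ write, and then run $r_2$ alone. Agreement gives $g_2(y')=g_1(y)$. In particular, the new algorithm satisfies agreement.

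*Two values can be decided.* Consider the variants of $C$ and $C'$ in which every inactive process has input $a'$. They are indistinguishable to the inactive processes, and all inputs in the variant of $C'$ belong to $S'$. So, in the original algorithm, inactive processes running by themselves from the variant of $C$ decide only values in $S'$.

From this variant, run $w'$ alone until it decides or is poised to write some $y'$ to $Y$. In the first case, its decision is in $S'$. In the second case, run $w$ alone until it decides some $u\in S'$, let $w'$ write, and run $r_2$ alone. This shows that $g_2(y')=u\in S'$. The steps of $w'$ are the same from $C$ itself, so its solo decision in the new algorithm is in $S'$.

The same argument, using the variant of $C$ in which every inactive process has input $a$, shows that the solo decision of $w$ in the new algorithm is in $S$. These two decisions differ.

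Lemma 6.1 now gives a contest among $n-2\ge5$ processes using only $X$, contradicting Lemma 6.2. This proves (F2), and so contradicts Lemma 3.3. The upper bound is Theorem 3.2. ∎

## 7 Binary Locations

Binary consensus can be solved with $2n-1$ binary registers [Bow11]. For $n$-consensus, [EGSZ16] gives an algorithm using $O(n\log n)$ binary registers and conjectures that this is optimal. A latch whose dial ranges over binary words, with codewords as marks, removes the logarithm.

**Theorem 7.1.** *It is possible to solve $n$-consensus using fewer than $11n$ one-bit locations that support read, write(0), and write(1). The same holds for read, test-and-set, and reset. In both cases, $\mathcal{SP}(\mathcal I,n)=\Theta(n)$.*

*Proof.* Ignoring responses, *test-and-set* and *reset* act as *write*$(1)$ and *write*$(0)$. So it suffices to implement a latch from binary registers, all initially 0.

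The height is the number of ones in an array of $2n$ bits. A *raise* writes 1 to the first of these bits that was 0 in the caller's latest scan. A *lower* writes 0 to the first that was 1.

The dial is an array of $b$ bits, where $b<8n$ is the least power of two that is at least $4n$. The Hadamard code contains $b$ words of length $b$ at pairwise distance $b/2\ge2n$. Choose $n$ of them, $c_0,\dots,c_{n-1}$, and put $M_v=\{c_v\}$. Let $\mathit{val}(d)$ be the index of a chosen word nearest to $d$. A *turn* by a process with input $v$ corrects the first bit in which its latest scan differed from $c_v$.

Properties (L1) and (L3) are immediate. A word within distance $n-1$ of $c_v$ is at distance at least $n+1$ from every other chosen word, which gives (L2).

For *scan*, we use the known technique of giving each process a flag bit (see [Bow11]). Before each write to the height or the dial, a process writes 0 to all $n$ flags. To scan, a process writes 1 to its own flag, reads all the height and dial bits in $n$ successive passes, and then reads its flag. If the flag is still 1 and the passes agree, it returns their result. Otherwise it starts again.

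During a successful attempt, no process clears the scanner's flag. So each other process writes to the height or the dial at most once during the attempt. One of the $n$ passes therefore overlaps no such write, and the scan can be linearized there. An attempt made entirely alone succeeds.

Lemma 3.1 now gives an algorithm using $2n+b+n<11n$ locations.

For the lower bounds, obstruction-free binary consensus needs $n$ registers [EGZ18], and it needs $n-2$ readable binary swap objects [Ove23, Theorem 18]. A readable binary swap object can perform both *test-and-set* and *reset*. ∎

## 8 Conclusions and Future Work

Every unbounded commuting instruction set can simulate a counter or a max-register, and so lies in the first three levels of the space hierarchy. The third level is occupied, and what places counters there is the step from two input values to three.

Theorem 4.3 does not classify the commuting sets that are neither unbounded nor irreversible. Cyclic counters show that these can need linear space. We do not know whether any of them has space complexity that grows without bound but is sublinear.

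It would also be interesting to separate the levels 1, 2, and 3 algebraically. Our planar argument uses the fact that a unit step cannot jump over a path. Does every finite nonempty set of additions by positive constants, together with *read*, need three locations for large $n$?

For *read*, *write*, and *increment* or *fetch-and-increment* with $3\le n\le6$, we know only that the answer is 2 or 3. More broadly, is there any instruction set, commuting or not, that needs exactly four locations for all large $n$?
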